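\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{\small\bf RECURRENCE, TRANSIENCE AND DRIFT ESTIMATION FOR FRACTIONAL DIFFUSIONS: THE CRITICAL CASE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the solution of $dX_t=\theta b(X_t)dt+dB_t$ escapes to infinity, $B$ being a fractional Brownian motion of any Hurst index $H\in(0,1)$. There is a constant $\kappa_c(H)\in(0,\infty)$ such that an outward drift $\kappa|x|^{1-1/H}$ is recurrent for $\kappa\leq\kappa_c$ and transient for $\kappa>\kappa_c$. The associated self-similar equation on $(0,\infty)$ reaches zero if and only if $\kappa<\kappa_c$. Its hitting probabilities are found up to constant factors for every $\kappa$, and at $\kappa_c$ they are logarithmic, as for planar Brownian motion. For $H>\frac12$ we deduce the threshold for strong consistency of the pathwise least squares estimator of $\theta$, and its limit law.
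\end{abstract}

\section{Introduction}

Let $B$ be a fractional Brownian motion with Hurst index $H\in(0,1)$, let $b$ be a Lipschitz function, and let $X$ solve
\begin{equation}\label{SDE}
X_0=0;\qquad dX_t=\theta b(X_t)dt+dB_t,\quad t\geq0,
\end{equation}
with $\theta>0$. When $H>\frac12$, an observed path gives the least squares estimator (LSE)
\begin{equation}\label{LSE}
\widehat\theta_t=\frac{\int_0^tb(X_s)dX_s}{\int_0^tb(X_s)^2ds}=\frac{F(X_t)}{\int_0^tb(X_s)^2ds},\qquad F(x)=\int_0^xb(y)dy,
\end{equation}
where the integral against $X$ is taken in Young's sense. For $b(x)=x$, Belfadli, Es-Sebaiy and Ouknine \cite{BEO} proved that $\widehat\theta_t$ is strongly consistent and asymptotically Cauchy. Other Gaussian noises were treated in \cite{EEO}. The numerator in (\ref{LSE}) vanishes at every return of $X$ to the origin, so such results depend on the escape of $X$. For a nonlinear drift one must therefore begin with a basic question: is $X$ recurrent or transient?

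For Brownian noise the answer is classical. The borderline drift is $\kappa/x$, that of a Bessel process of dimension $2\kappa+1$. This process reaches zero if $\kappa<\frac12$ and is transient if $\kappa>\frac12$. If $\kappa=\frac12$ it is recurrent but never reaches zero. Lamperti \cite{Lamperti} found the corresponding recurrence criterion for chains. The proofs use scale functions or supermartingales, which are not available when $H\neq\frac12$.

For fractional noise, most of the long-time theory concerns confining drifts. See \cite{Hairer,MM} for ergodicity and \cite{HNZ} for estimation. Scaling suggests that the borderline drift has size $|x|^{-\gamma}$, where
\[\gamma=\frac1H-1.\]
This exponent was observed numerically for attracting potentials in \cite{GCM}. On the repelling side, Hu, Nualart and Song \cite{HNS} showed for $H>\frac12$ that a drift $x^{-a}$ with $a>\gamma$ keeps the solution positive. Pilipenko and Proske \cite{PP} proved escape for the drift $\sgn(x)|x|^\alpha$ with $0<\alpha<1$. Gassiat and M\k{a}dry \cite{GM} reached $\alpha>1-\frac1{2H}$, allowing for the singularity at the origin, and remarked that the scaling heuristic extends to $\alpha>-\gamma$. These results do not reach the borderline.

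Our aim is to settle the borderline case, including its critical point. The model is the self-similar equation
\begin{equation}\label{Bessel}
U^x_t=x+\kappa\int_0^t(U^x_s)^{-\gamma}ds+B_t,\qquad x>0,\ \kappa\geq0 .
\end{equation}
We attach to it a persistence exponent $\nu(\kappa)$, and show that $2\nu(\kappa)$ plays the part of the dimension of a Bessel process. The equation $\nu(\kappa)=1$ has a unique root $\kappa_c$, and for small $\varepsilon$
\[
P\Big(\min_{0\leq t\leq1}U^1_t\leq\varepsilon\Big)\asymp
\begin{cases}1,&\kappa<\kappa_c,\\ 1/\log(1/\varepsilon),&\kappa=\kappa_c,\\ \varepsilon^{(\nu(\kappa)-1)/H},&\kappa>\kappa_c.\end{cases}
\]
The process (\ref{SDE}) is recurrent if $\theta\sgn(x)|x|^\gamma b(x)\leq\kappa_c$ for large $|x|$, and transient if the lower limit of this quantity exceeds $\kappa_c$. We have no closed formula for $\kappa_c$ when $H\neq\frac12$. We give explicit bounds, which imply $\kappa_c\sim2(1-H)^{-1/2}$ as $H\to1$.

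At $\kappa_c$, recurrence comes from the divergence of $\int^\infty dt/t$. Persistence estimates of the form $T^{-\nu+o(1)}$ are therefore not enough, and we need them up to constants. This is delicate even without drift: the exponent is due to Molchan \cite{Molchan}, Aurzada \cite{Aurzada} reduced the error to logarithms, and sharp asymptotics appear in the recent preprint \cite{Sharp}. Our main observation is that, after time reversal, survival is a \emph{convex} condition on the noise. This lets us show that conditioning on survival distorts the noise by a bounded amount at each scale, which replaces the Markov property. The use of convexity to control a conditioned Gaussian law goes back to Brascamp and Lieb \cite{BL}. The time reversal is a pathwise form of Siegmund's duality \cite{Siegmund}.

The paper is arranged as follows. Section 2 collects the Gaussian tools and a comparison principle. In Section 3 we prove the persistence estimate (Theorem \ref{T1}), classify the solutions of (\ref{Bessel}) (Theorem \ref{T2}) and obtain the criterion for (\ref{SDE}) (Theorem \ref{T3}). Section 4 returns to the LSE. Transience alone does not make it strongly consistent: the threshold is $x^{-\gamma}(\log\log x)^{1/(2H)}$ (Theorem \ref{T4}). Above this threshold, for sublinear drifts, the limit law is Gaussian (Theorem \ref{T5}).

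\section{Preliminaries}

The letters $c,C$ denote positive constants that depend only on $H$ and $\kappa$, unless stated otherwise. We write $u\asymp v$ if $cv\leq u\leq Cv$, and $\beta(\cdot,\cdot)$ for the Beta function. The covariance of $B$ is $R_H(t,s)=\frac12(|t|^{2H}+|s|^{2H}-|t-s|^{2H})$.

Following \cite{MvN}, we take
\[B_t=c_H\int_\R\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big)dW_u,\qquad t\in\R,\]
where $W$ is a two-sided Brownian motion. Let $\F_s$ be generated by the increments of $W$ before time $s$. The unit time shift of these increments is ergodic. Hence an event that is implied by its own shift has probability $0$ or $1$; we call this the zero-one law.

As in \cite{Hairer}, we split the future into innovation and memory:
\[B_{s+h}-B_s=N^s(h)+M^s(h),\qquad N^s(h)=c_H\int_s^{s+h}(s+h-u)^{H-1/2}dW_u,\quad h\geq0.\]
The process $N^s$ is independent of $\F_s$. The process $M^s$ is $\F_s$-measurable, continuous, and smooth on $(0,\infty)$. For $j=1,2$, the variable
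\begin{equation}\label{Gj}
G_j^s(h):=h^{j-H}\partial_h^jM^s(h)=c_{H,j}\,h^{j-H}\int_{-\infty}^s(s+h-u)^{H-1/2-j}dW_u
\end{equation}
has a variance that does not depend on $s$ or $h$. We measure the memory at time $s$ and scale $r$ by
\[K(s,r)=r^{-H}\int_0^r\big(|G_1^s(h)|+|G_2^s(h)|\big)h^{H-1}dh.\]
This variable is integrable and $\F_s$-measurable, and its law does not depend on $(s,r)$. The variation of $M^s$ on $[0,r]$ is at most $K(s,r)r^H$, and $|\partial_hM^s|\leq2K(s,r)r^{H-1}$ on $[r/2,r]$. Thus, for $0\leq u\leq r$,
\begin{equation}\label{mem}
|M^s(u)|\leq K(s,r)r^H,\qquad |M^s(r-u)-M^s(r)|\leq2K(s,r)r^{H-1}u.
\end{equation}

We use the following known results.
\begin{itemize}
\item (Cameron--Martin) If a variable $G$ and a process $w$ are jointly centered Gaussian, then $E\,\Phi(w+\Cov(G,w))=E[\Phi(w)e^{G-\frac12\Var G}]$ for measurable $\Phi\geq0$.
\item (Log-concavity \cite{Borell}) A Gaussian measure $P$ on $C[0,T]$ satisfies $P(\lambda A+(1-\lambda)A')\geq P(A)^\lambda P(A')^{1-\lambda}$ for open sets $A,A'$ and $0<\lambda<1$.
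\item (Gaussian concentration) A finite supremum $S$ of a separable centered Gaussian family with variances at most $v$ satisfies $P(S>ES+x)\leq e^{-x^2/(2v)}$ for $x>0$.
\item (Molchan \cite{Molchan}) $P(\min_{[0,T]}B>-1)=T^{-(1-H)+o(1)}$ as $T\to\infty$.
\item (Iterated logarithm \cite{Orey}) $\limsup_{t\to\infty}|B_t|/(t^H\sqrt{2\log\log t})=1$ almost surely.
\item (Kochen--Stone \cite{KS}) If $\sum P(A_n)=\infty$, then infinitely many $A_n$ occur with probability at least $\limsup_n(\sum_{i\leq n}P(A_i))^2/\sum_{i,j\leq n}P(A_i\cap A_j)$.
\end{itemize}

Fix $\kappa\geq0$. Let $\C_T$ be the set of $f\in C[0,T]$ for which
\begin{equation}\label{Z}
Z(t)=f(t)-\kappa\int_0^tZ(u)^{-\gamma}du
\end{equation}
has a positive continuous solution on $[0,T]$. This solution $Z^f$ is unique, and $\C_T$ is open by continuous dependence. If $z$ is piecewise continuous and $\inf z>0$, then
\begin{equation}\label{comp}
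f\geq z+\kappa\int_0^{\cdot}z^{-\gamma}\ \text{ on }[0,T]\quad\Longrightarrow\quad f\in\C_T\ \text{ and }\ Z^f\geq z.
\end{equation}
Indeed, let $Z$ be the local solution and $D=\kappa\int_0^\cdot(Z^{-\gamma}-z^{-\gamma})$. Then $z-Z\leq D$, so $D'\leq LD_+$ for some $L$ on each compact interval of existence. Gronwall's lemma gives $D\leq0$. Hence $Z\geq z$, and $Z$ extends to $[0,T]$.

Taking $z=Z^f+g$ in (\ref{comp}) shows that, for continuous $g$,
\begin{equation}\label{mono}
f\in\C_T,\ g\geq0\quad\Longrightarrow\quad f+g\in\C_T\ \text{ and }\ Z^{f+g}\geq Z^f+g.
\end{equation}
Likewise $\C_T$ decreases as $\kappa$ increases. Next write $\kappa=k^{1+\gamma}$, that is, $k=\kappa^H$. The function $(k,z)\mapsto k^{1+\gamma}z^{-\gamma}$ is convex. Applying (\ref{comp}) to a convex combination of two solutions, we find that
\begin{equation}\label{convex}
\text{the condition }f\in\C_T\text{ is convex in the pair }(f,\kappa^H).
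\end{equation}
The survival probability is
\[q(T)=P(1+B\in\C_T).\]
It is nonincreasing. It is positive because $B$ has full support and $t\mapsto1+\kappa t$ lies in $\C_T$.

We set $U^x_t=0$ from the first time at which the solution of (\ref{Bessel}) reaches zero. Then $U^x$ is nondecreasing in $x$ and has the law of $(xU^1_{tx^{-1/H}})_{t\geq0}$.

For fixed $t$, the process $w^t_u=B_{t-u}-B_t$, $u\geq0$, is a fractional Brownian motion. For $s<t$ and $y>0$ define
\[V_s^{t,y}=Z^{y+w^t}(t-s)\ \text{ if }y+w^t\in\C_{t-s},\qquad V_s^{t,y}=0\ \text{ otherwise}.\]
Thus $V^{t,y}$ solves $dV=\kappa V^{-\gamma}ds+dB_s$ backwards from the terminal value $y$ at time $t$. In particular, these solutions compose as a flow as long as they are positive. The variable $V_s^{t,y}$ is $\F_t$-measurable, nondecreasing in $y$, and at most $y+|B_t-B_s|$. By scaling, and because positive solutions do not cross,
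\begin{equation}\label{dual}
P(V_s^{t,y}>0)=q\big((t-s)y^{-1/H}\big),\qquad
\{0<U_t^x\leq y\}\subset\{V_0^{t,y}\geq x\}\subset\{U_t^x\leq y\}.
\end{equation}

\section{Asymptotic behavior of the solution}

In this section $H\in(0,1)$ is arbitrary.

\subsection{The survival probability and the critical constant}

Put
\[\bar\kappa=\frac{H^2}{1-H}\Big(4(1-H)^2\beta(1-H,2H)\Big)^{1/(2H)}.\]

\begin{theorem}\label{T1}
For every $\kappa\geq0$ there is a number $\nu=\nu(\kappa)$ such that
\begin{equation}\label{power}
q(T)\asymp T^{-\nu},\qquad T\geq1.
\end{equation}
The exponent $\nu$ is a nondecreasing convex function of $\kappa^H$. It satisfies $\nu(0)=1-H$ and
\begin{equation}\label{bounds}
(\kappa/\bar\kappa)^H\leq\sqrt{\nu(\kappa)}\leq(\kappa/\bar\kappa)^H+\sqrt{1-H}.
\end{equation}
The equation $\nu(\kappa)=1$ has exactly one root $\kappa_c$, and $(1-\sqrt{1-H})^{1/H}\bar\kappa\leq\kappa_c\leq\bar\kappa$.
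\end{theorem}

For $H=\frac12$ one has $\nu(\kappa)=\kappa+\frac12$. As $H\to1$, both bounds on $\kappa_c$ are equivalent to $2(1-H)^{-1/2}$.

The proof rests on three lemmas. The first describes the noise conditioned on survival, and its part iii) is the central estimate of the paper.

\begin{lemma}\label{L1}
Let $y,T>0$, let $w=w^t$ for some $t$, and put $Q=P(\,\cdot\mid y+w\in\C_T)$. There is a finite positive measure $\mu$ on $[0,T]$ with the following properties.
\begin{itemize}
\item[i)] For every $g\in C[0,T]$, \ $P(y+w+g\in\C_T)\leq P(y+w\in\C_T)\exp\int g\,d\mu$.
\item[ii)] For every Wiener integral $G$ of $W$, \ $E_Qe^G\leq\exp\big(\int\Cov(G,w_u)\mu(du)+\frac12\Var G\big)$.
\item[iii)] For every $r>0$, \ $\mu((r,\infty))\leq Cr^{-H}$, where $C$ does not depend on $y$ or $T$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{L2}
Let $Q$ be as in Lemma \ref{L1}. For every $\lambda>0$ there is $C_\lambda$, independent of $t,y,T$ and $r>0$, such that
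\[E_Q\exp\Big(\lambda\big(K(t,r)+K(t-r,r)+r^{-H}|B_t-B_{t-r}|\big)\Big)\leq C_\lambda.\]
\end{lemma}

\begin{lemma}\label{L3}
For all $s\in\R$ and $r>0$, almost surely,
\begin{align}
P\big(V_s^{s+r,1}>0\mid\F_s\big)&\leq Ce^{CK(s,r)}q(r),\label{up}\\
P\big(V_s^{s+r,1}\geq2r^H\mid\F_s\big)&\geq ce^{-CK(s,r)^2}q(r).\label{low}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L1}]
The function $\Psi(f)=\log P(f+w\in\C_T)$ on $C[0,T]$ is nondecreasing by (\ref{mono}). It is concave by (\ref{convex}) and log-concavity. On the ball of radius $y/2$ about the constant $y$, it lies between $\Psi(y/2)>-\infty$ and $0$. So it is continuous at $y$ and has a supergradient there, which is a finite signed measure $\mu$. This is i). Since $\Psi$ is nondecreasing, $\mu$ is positive. Part ii) follows from the Cameron--Martin formula and i) with $g=\Cov(G,w)$.

For iii), the idea is that a large mass of $\mu$ at some scale lifts the path at that scale. The path can then be lowered there at little cost, which contradicts i).

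Put $m(u)=\int R_H(u,v)\mu(dv)$. By ii), the increments of $w-m$ under $Q$ are sub-Gaussian with variance parameter $|u-v|^{2H}$. Kolmogorov's criterion and scaling give
\begin{equation}\label{fluct}
E_Q\sup_{[0,\rho]}|w-m|\leq C_0\rho^H\qquad\text{for all }\rho>0,
\end{equation}
with $C_0$ depending only on $H$.

Let $p=\sup_{r>0}r^H\mu((r,\infty))$. It is finite, and we may assume that it is positive. Choose $r\in(0,T)$ with $r^H\mu((r,\infty))\geq p/2$, and put $L=4^{1/H}$. Then
\begin{equation}\label{mass}
\mu([Lr,\infty))\leq\tfrac p4r^{-H}\leq\mu((r,Lr)).
\end{equation}
Since $R_H(u,v)\geq\frac12(u\wedge v)^{2H}$ for $u,v\geq0$, we also have
\begin{equation}\label{lift}
m(u)\geq\tfrac p4r^H\qquad\text{for }u\geq r.
\end{equation}

Fix $a$ with $H<a<1/\gamma$ and let $\phi(u)=r^H(u/r)^a$. Then
\begin{equation}\label{phi}
\int_0^r\phi^{-\gamma}du=\frac{r^H}{1-a\gamma},\qquad
\int_{[0,r]}\phi\,d\mu\leq\int_0^r\phi'(u)\,pu^{-H}du=\frac{ap}{a-H}.
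\end{equation}
Set $C_1=1+\frac{\kappa}{1-a\gamma}+\kappa L$ and $A=4+\frac{4a}{a-H}+C_1$. Define on $[0,T]$
\[g=\phi\,1_{[0,r]}-Ar^H1_{(r,Lr)}+C_1r^H1_{[Lr,\infty)}.\]
This function is upper semicontinuous. By (\ref{mass}) and (\ref{phi}), $\int g\,d\mu\leq-p$.

Let $\Gamma$ be the event that $w\geq(A+C_1)r^H$ on $[r,Lr]$. Suppose that $\Gamma$ occurs and that $f=y+w\in\C_T$. Define on $[0,T]$
\[z=(Z^f+\phi)1_{[0,r]}+r^H1_{(r,Lr)}+Z^f1_{[Lr,\infty)}.\]
On these three intervals, $z+\kappa\int_0^\cdot z^{-\gamma}$ is at most $f+\phi$, $C_1r^H$ and $f+C_1r^H$, respectively. So it is at most $f+g$ everywhere. By (\ref{comp}), $f+\tilde g\in\C_T$ for every continuous $\tilde g\geq g$. Apply i) and let $\tilde g$ decrease to $g$. We obtain
\[Q(\Gamma)\leq e^{-p}.\]
If $p\geq4(A+C_1+8C_0)$, then (\ref{lift}), (\ref{fluct}) with $\rho=Lr$, and Markov's inequality give $Q(\Gamma)\geq\frac12$. This is a contradiction. Hence $p<4(A+C_1+8C_0)$.
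\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Put $\delta=H\wedge(1-H)$ and $\omega(x)=x^{H+\delta}\wedge x^{H-\delta}$. Call a Wiener integral $G$ \emph{local at scale} $\rho$ if
\[\Var G\leq C\quad\text{and}\quad|\Cov(G,w^t_u)|\leq C\rho^H\omega(u/\rho)\quad\text{for all }u\geq0.\]
By Lemma \ref{L1} iii) and Fubini's theorem,
\[\int\omega(u/\rho)\mu(du)\leq C\rho^{-H}\int_0^\infty x^{-H}d\omega(x)\leq C\rho^{-H}.\]
So, by Lemma \ref{L1} ii), a variable that is local at any scale satisfies
\begin{equation}\label{local}
E_Qe^{\lambda|G|}\leq2e^{C(\lambda+\lambda^2)}.
\end{equation}

The formula for $R_H$ shows that $r^{-H}w^t_r$ is local at scale $r$. Since $w^t$ is independent of $N^t$,
\[\Cov(M^t(h),w^t_u)=\tfrac12\big(h^{2H}+u^{2H}-(h+u)^{2H}\big).\]
Differentiating in $h$, we get
\begin{equation}\label{cov}
|\Cov(G_j^t(h),w_u^t)|\leq Ch^H\big|1-(1+u/h)^{2H-j}\big|\leq Ch^H\omega(u/h).
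\end{equation}
So $G_j^t(h)$ is local at scale $h$.

Now let $s=t-r$, $h\leq r$ and $G=G_j^s(h)$. We check that $G$ is local at scale $r$. For $u\leq r/2$,
\[|\Cov(G,w^t_u)|=|\Cov(G,M^s(r-u)-M^s(r))|\leq Cr^{H-1}u.\]
For $r/2\leq u\leq r$, the Cauchy--Schwarz inequality gives the bound $Cr^H$. For $u\geq r$ we have $w^t_u=w^t_r+w^s_{u-r}$. Then (\ref{cov}) at time $s$ gives the bound $Cr^H+Ch^\delta u^{H-\delta}\leq Cr^H\omega(u/r)$.

Finally, $HK(\cdot,r)$ is the average of $|G_1|+|G_2|$ for the probability measure $Hr^{-H}h^{H-1}dh$ on $(0,r)$. The lemma follows from (\ref{local}) and the inequalities of Jensen and H\"older.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Write $t=s+r$ and $K=K(s,r)$. On $[0,r]$ put $n(u)=N^s(r-u)-N^s(r)$ and $\ell(u)=r^{H-1}u$. By (\ref{mem}), $|w^t-n|\leq2K\ell$. Let
\[\Pi(a)=P(1+n+a\ell\in\C_r),\qquad a\in\R.\]
The process $n$ is independent of $\F_s$. By (\ref{mono}), the left side of (\ref{up}) is at most $\Pi(2K)$, and the left side of (\ref{low}) is at least $\Pi(-2K-2)$.

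We use Lemma \ref{L1} with $y=1$ and $T=r$. For a suitable constant $c'$, the variable
\[G=-c'r^{H-1}\int_s^t(v-s)^{1/2-H}dW_v\]
satisfies $\Cov(G,N^s(h))=-r^{H-1}h$ for $h\leq r$. Hence $\Cov(G,n)=\ell$ and $\Cov(G,w^t_u)=r^{H-1}(u\wedge r)$. The variance of $G$ depends only on $H$, so $G$ is local at scale $r$. By (\ref{local}) and Lemma \ref{L2}, there is a constant $K_0$ such that
\[P(K\leq K_0)\geq\tfrac12,\qquad Q(K\leq K_0,\ |G|\leq K_0)\geq\tfrac12.\]

Lemma \ref{L1} iii) gives $\int\ell\,d\mu\leq C$. By independence and Lemma \ref{L1} i), for $a\geq0$,
\[\tfrac12\Pi(a)\leq P\big(1+w^t+(a+2K_0)\ell\in\C_r\big)\leq e^{C(a+2K_0)}q(r).\]
This proves (\ref{up}). Next, $1+w^t\in\C_r$ and $K\leq K_0$ together imply $1+n+2K_0\ell\in\C_r$. The Cameron--Martin formula therefore gives, for $d\geq0$,
\[\Pi(2K_0-d)=E\big[e^{-dG-\frac12d^2\Var G};\ 1+n+2K_0\ell\in\C_r\big]\geq\tfrac12e^{-dK_0-Cd^2}q(r).\]
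Evaluating this at $d=2K_0+2K+2$ proves (\ref{low}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1: the power law.} Let $S,T\geq1$. By Lemma \ref{L2}, choose $K_0$ so that the three variables in that lemma are all at most $K_0$ with $Q$-probability at least $\frac12$.

Take first $s=ST$. The event $\{V_0^{s,S^H}>0,\ K(s,S)\leq K_0\}$ belongs to $\F_s$ and has probability at least $q(T)/2$. Together with $V_s^{s+S,1}\geq2S^H$, it implies $V_0^{s+S,1}>0$. By (\ref{low}),
\begin{equation}\label{super}
q(ST)\geq q(ST+S)\geq c\,q(S)q(T).
\end{equation}

Now put $D=(1+K_0)^{1/H}$, $s=DST$ and $y=(DS)^H$. Given $V_0^{s+S,1}>0$, with probability at least $\frac12$ we have $K(s,S)\leq K_0$ and $0<V_s^{s+S,1}\leq y$. In that case $V_0^{s,y}>0$, which is an event of $\F_s$ with probability $q(T)$. By (\ref{up}),
\begin{equation}\label{sub}
q(2DST)\leq q(s+S)\leq C\,q(S)q(T).
\end{equation}

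By (\ref{super}), the locally bounded function $x\mapsto-\log(cq(e^x))$ is subadditive. So $\nu=-\lim\log q(T)/\log T$ exists and is finite, and $cq(T)\leq T^{-\nu}$. Iterating (\ref{sub}) gives $q((2DT)^n)\leq(Cq(T))^n$. Letting $n\to\infty$, we find $Cq(T)\geq(2DT)^{-\nu}$. This proves (\ref{power}).

By (\ref{convex}) and log-concavity, $-\log q(T)$ is a convex function of $\kappa^H$. It is also nondecreasing, and $\nu$ inherits both properties. Molchan's theorem gives $\nu(0)=1-H$.

\emph{Step 2: the lower bound in (\ref{bounds}).} Let $\kappa>0$. The stationary process $e^{-Hx}B_{e^x}$ has a nonnegative covariance function $\rho$. Integration by parts gives
\[\sigma^2:=\int_\R\rho=\frac1H+\int_0^1v^{-H-1}\big(1-(1-v)^{2H}\big)dv=2\beta(1-H,2H).\]
The function $z\mapsto z+\frac\kappa Hz^{-\gamma}$ is minimal at $z_*=(\kappa(1-H)/H^2)^H$, where it equals $m_*=z_*/(1-H)$. Put
\[\Lambda=\frac{m_*^2}{2\sigma^2}=(\kappa/\bar\kappa)^{2H}.\]
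Let $\pi$ be the measure $t^{-H-1}dt$ on $[1,T]$ plus an atom $T^{-H}/H$ at $T$, so that $\pi([t,T])=t^{-H}/H$. If $1+B\in\C_T$, integrating (\ref{Z}) against $\pi$ gives
\[\frac1H+\int B\,d\pi\geq\int_1^T\Big(\frac{Z(t)}{t^H}+\frac\kappa H\Big(\frac{Z(t)}{t^H}\Big)^{-\gamma}\Big)\frac{dt}t\geq m_*\log T.\]
The Gaussian variable $\int B\,d\pi$ has standard deviation at most $\sigma\sqrt{\log T}+1/H$. Hence $\nu\geq\Lambda$.

\emph{Step 3: the upper bound in (\ref{bounds}).} We compare with the case $\kappa=0$ by a shift, a device used for persistence problems in \cite{AD}. Given $\varepsilon>0$, choose $A>1$ with $(1+\varepsilon)\int_{|x|\leq\log A}\rho\geq\sigma^2$. Let
\[G=\frac{(1+\varepsilon)m_*}{\sigma^2}\int_{1/A}^{AT}B_ss^{-H-1}ds,\qquad g(t)=\Cov(G,B_t).\]
Then $g\geq0$ on $[0,T]$ and $g(t)\geq m_*t^H$ on $[1,T]$. Also $\Var G\leq2(1+\varepsilon)^2\Lambda\log(A^2T)$. The function $z(t)=z_*(1+t)^H$ satisfies
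\[z(t)+\kappa\int_0^tz^{-\gamma}\leq m_*(1+t)^H\leq2m_*+g(t),\qquad t\leq T.\]
Put $y=1+2m_*$. By (\ref{comp}), $\min_{[0,T]}B>-1$ implies $y+B+g\in\C_T$. The Cameron--Martin formula and H\"older's inequality give, for $p>1$,
\[P\big(\min_{[0,T]}B>-1\big)\leq q(Ty^{-1/H})^{1/p}\exp\Big(\frac{\Var G}{2(p-1)}\Big).\]
Let $T\to\infty$ and then $\varepsilon\to0$. We get $\nu\leq p(1-H)+p\Lambda/(p-1)$. The minimum over $p$ is $(\sqrt\Lambda+\sqrt{1-H})^2$.

As a function of $\kappa^H$, $\nu$ is thus finite, convex, nondecreasing and unbounded, and it starts below $1$. So it takes the value $1$ exactly once, and (\ref{bounds}) gives the bounds on $\kappa_c$.
\end{proof}

\subsection{The self-similar equation}

The next theorem classifies the solutions of (\ref{Bessel}) for all values of $\kappa$.

\begin{theorem}\label{T2}
Let $U=U^1$. The following hold almost surely.
\begin{itemize}
\item[i)] If $\kappa<\kappa_c$, then $U$ reaches zero in finite time.
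\item[ii)] If $\kappa=\kappa_c$, then $U$ never reaches zero, but $\liminf_{t\to\infty}U_t=0$.
\item[iii)] If $\kappa>\kappa_c$, then $U$ never reaches zero, and $U_t\to\infty$.
\end{itemize}
Moreover, for fixed $a\geq1$ and all $0<\varepsilon\leq\frac12$, with constants that may depend on $a$,
\begin{equation}\label{hit}
P\Big(\inf_{0\leq t\leq a}U_t\leq\varepsilon\Big)\asymp
\begin{cases}1,&\kappa<\kappa_c,\\ 1/\log(1/\varepsilon),&\kappa=\kappa_c,\\ \varepsilon^{(\nu-1)/H},&\kappa>\kappa_c.\end{cases}
\end{equation}
In the last case one may also take $a=\infty$.
\end{theorem}

Two more lemmas are needed. For $x>0$ write $\Gamma_t=\{V_0^{t,1}\geq x\}$. The constants in the first lemma do not depend on $x$.

\begin{lemma}\label{L4}
\begin{itemize}
\item[i)] For all $t,r,y>0$, \ $E\big[e^{K(t,r)};\,V_0^{t,y}\geq x\big]\leq Cy^{\nu/H}(t\vee x^{1/H})^{-\nu}$.
\item[ii)] If $2t^H\geq x$, then $P(\Gamma_t)\geq cq(t)$. If $0<s<t$, then $P(\Gamma_s\cap\Gamma_t)\leq Cq(s)q(t-s)$.
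\item[iii)] If $\nu\leq1$, there is a constant $K_0$ such that, with probability at least $c$, the event $\Gamma_n\cap\{K(n,1)\leq K_0\}$ occurs for infinitely many integers $n$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{L5}
There is a constant $K_1$ such that, for all $s\in\R$ and $T\geq2$,
\[P\Big(\int_1^TK(s,r)\frac{dr}r>K_1\log T\Big)\leq T^{-3}.\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L4}]
i) By scaling we may take $y=1$. On $\Gamma_t$ we have $|B_t|\geq x-1$. Condition on $V_0^{t,1}>0$ and use Lemma \ref{L2} with the Cauchy--Schwarz inequality. The expectation is then at most
\[Cq(t)\exp\big(-(x-1)_+t^{-H}\big).\]
If $x\leq2$ or $t\geq x^{1/H}$, the bound $q(t)\leq C(1\vee t)^{-\nu}$ suffices. Otherwise use $t^{-\nu}\exp(-\frac12xt^{-H})\leq Cx^{-\nu/H}$.

ii) The first inequality follows by taking expectations in (\ref{low}). For the second, (\ref{up}) and Lemma \ref{L2} give
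\[P(\Gamma_s\cap\Gamma_t)\leq Cq(t-s)\,E\big[e^{CK(s,t-s)};\,V_0^{s,1}>0\big]\leq Cq(t-s)q(s).\]

iii) By i), $P(\Gamma_n,\,K(n,1)>K_0)\leq Ce^{-K_0}q(n)$. For large $K_0$, the events in question therefore have probability at least $cq(n)$ once $2n^H\geq x$. By (\ref{power}), $\sum q(n)=\infty$. Since $\sum_{i<j\leq n}q(i)q(j-i)\leq(\sum_{i\leq n}q(i))^2$, part ii) and the Kochen--Stone inequality give the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
By Fubini's theorem the integral is at most
\[S=\frac1H\sum_{j=1}^2\int_{-\infty}^{\log T}|G_j^s(e^v)|\,(e^{Hv}\wedge1)\,dv,\]
and $ES\leq C\log T$. A logarithmic change of variable in (\ref{Gj}) shows that $G_j^s(e^v)$ is a moving average of white noise, with kernel $c_{H,j}e^{(j-H)v}(1+e^v)^{H-1/2-j}$. This kernel is integrable. Replacing the absolute values by arbitrary multipliers bounded by $1$, we see that $S$ is a supremum of centered Gaussian variables with variances at most $C\log T$. Gaussian concentration gives the result.
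\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Constants may depend on $a$. For $x\geq2$ put $T=ax^{1/H}$. By scaling, the probability in (\ref{hit}) with $\varepsilon=1/x$ equals $P(\min_{[0,T]}U^x\leq1)$.

\emph{Step 1: lower bounds.} Let $J=\int_{T/2}^T1_{\Gamma_t}dt$. By Lemma \ref{L4} ii),
\[EJ\geq cT^{1-\nu},\qquad EJ^2\leq CT^{1-\nu}\int_0^Tq(r)dr.\]
Using (\ref{dual}), we get
\[P\big(\min_{[0,T]}U^x\leq1\big)\geq P(J>0)\geq\frac{(EJ)^2}{EJ^2}\geq\frac{cT^{1-\nu}}{\int_0^Tq(r)dr}.\]
By (\ref{power}), this is the lower bound in all three cases of (\ref{hit}).

\emph{Step 2: the case $\nu<1$.} Letting $\varepsilon\to0$ shows that $U$ reaches zero with positive probability. The events $\{U^x\text{ reaches zero}\}$ decrease with $x$ and all have the same probability. Their intersection is implied by its own shift. So i) follows from the zero-one law.

\emph{Step 3: the case $\nu>1$.} Let $x>0$, and let $E_n$ be the event that $0<U_t^x\leq1$ for some $t\in[n,n+1]$. The drift is nonnegative, so on $E_n$ we have $0<U_n^x\leq1+O_n$, where
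\[O_n=\sup_{0\leq h\leq1}|B_{n+h}-B_n|\leq K(n,1)+\sup_{[0,1]}|N^n|.\]
The last term is independent of $\F_n$ and has exponential moments. For $n\geq1$, (\ref{dual}) and Lemma \ref{L4} i) give
\[P(E_n)\leq\sum_{j\geq0}P\big(V_0^{n,j+2}\geq x,\ O_n\geq j\big)\leq C\sum_{j\geq0}\frac{e^{-j}(j+2)^{\nu/H}}{(n\vee x^{1/H})^{\nu}}\leq C(n\vee x^{1/H})^{-\nu}.\]
For $x\geq2$ we also have $P(E_0)\leq P(O_0\geq x-1)\leq Cx^{-\nu/H}$. Summing over $n$ gives the upper bound in (\ref{hit}) with $a=\infty$. In particular, zero is never reached. By the Borel--Cantelli lemma, $\liminf U_t^x\geq1$ almost surely for every $x>0$. By scaling, $U_t\to\infty$.

\emph{Step 4: the case $\nu=1$.} We show that one visit to a low level is followed, on average, by further visits of total duration at least $c\log T$.

Let $x\geq2$ and $\mathbb T=\{i/T:1\leq i\leq T^2\}$. Call $s\in\mathbb T$ \emph{calm} if $\int_1^TK(s,r)\frac{dr}r\leq K_1\log T$. Let $\tau$ be the first calm $s\in\mathbb T$ at which $\Gamma_s$ occurs, with $\tau=\infty$ if there is none. Then $\{\tau=s\}\in\F_s$.

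Outside an event of probability at most $C/T$, two things hold. All points of $\mathbb T$ are calm, by Lemma \ref{L5}. Also $|B_t-B_s|\leq\frac12$ whenever $s\in\mathbb T\cup\{0\}$ and $0\leq t-s\leq1/T$, by Gaussian concentration. If moreover $U^x$ reaches $\frac12$ by time $T$, then $0<U^x_s\leq1$ at the preceding grid point $s$, and $\Gamma_s$ occurs. Hence
\[P\big(\min_{[0,T]}U^x\leq\tfrac12\big)\leq P(\tau<\infty)+C/T.\]

For $r\geq1$ we have $\Gamma_s\cap\{V_s^{s+r,1}\geq2r^H\}\subset\Gamma_{s+r}$. If $s$ is calm, then $K(s,r)\leq2K_1$ on a subset of $[1,T]$ whose $\frac{dr}r$-measure is at least $\frac12\log T$. On $\{\tau=s\}$, (\ref{low}) and (\ref{power}) therefore give
\[\int_1^TP(\Gamma_{s+r}\mid\F_s)\,dr\geq c\int_1^Te^{-CK(s,r)^2}\frac{dr}r\geq c\log T.\]
Summing over $s$ and using Lemma \ref{L4} i), we find
\[c\,P(\tau<\infty)\log T\leq\int_0^{2T}P(\Gamma_t)dt\leq CTx^{-1/H}\leq C.\]
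This gives the upper bound in (\ref{hit}). Since $a$ is arbitrary, zero is never reached.

Finally, Lemma \ref{L4} iii) and (\ref{dual}) give $P(\liminf U^x_t\leq1)\geq c$ for all $x$. These events decrease with $x$, and their intersection is implied by its own shift. So it has probability one. By scaling, $\liminf U_t=0$.
\end{proof}

\subsection{Recurrence and transience for a general drift}

We now return to (\ref{SDE}). Only the behavior of $b$ near infinity matters.

\begin{theorem}\label{T3}
Let $b$ be Lipschitz, and let $X$ solve (\ref{SDE}) from any deterministic initial value.
\begin{itemize}
\item[i)] If $\theta\sgn(x)|x|^\gamma b(x)\leq\kappa_c$ for all large $|x|$, then $\liminf X_t=-\infty$ and $\limsup X_t=+\infty$ almost surely.
\item[ii)] If $\liminf_{|x|\to\infty}\theta\sgn(x)|x|^\gamma b(x)>\kappa_c$, then $|X_t|\to\infty$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
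We may take $\theta=1$. Let $L$ be the Lipschitz constant of $b$, and let $\varphi_{s,t}$ be the solution flow. It consists of increasing homeomorphisms of $\R$.

We first construct a shift of the noise. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function $v(u)=\int_0^u(u-z)^{1/2-H}\chi''(z)dz$ is bounded and is $O(u^{-1/2-H})$ at infinity, so it lies in $L^2(0,\infty)$. By the Beta integral, $\int_0^t(t-u)^{H-1/2}v(u)du$ is a positive multiple of $\chi(t)$. Thus, for each $d\in\R$, a Cameron--Martin shift of $W$ on $(0,\infty)$ turns $B$ into $B+d\chi$. It leaves unchanged the events of $\F_0$ and the increments of $B$ after time $1$. By Gronwall's lemma, it moves a solution at time $1$ by at least $|d|e^{-L}$ in the direction of $d$.

i) Suppose that $b(x)\leq\kappa_cx^{-\gamma}$ for $x\geq R_0>0$. Take $\kappa=\kappa_c$ and $X_t=\varphi_{0,t}(x)$ with $x>0$. On $\Gamma_n$, the process $R_0+V^{n,1}$ is a supersolution on $[0,n]$ that starts above $x$. Hence $X_n\leq R_0+1$.

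If also $K(n,1)\leq K_0$, then (\ref{mem}) and Gronwall's lemma give $X_{n+1}\leq\zeta_n+K_0e^L$. Here $\zeta_n$ is the value at time $1$ of the solution started from $R_0+1$ and driven by $N^n$ alone. This variable is independent of $\F_n$, and its law does not depend on $n$. The shift above shows that it is unbounded below. So, for each $R$, there is $c_R>0$ such that
\[P(X_{n+1}<-R\mid\F_n)\geq c_R\qquad\text{on }\Gamma_n\cap\{K(n,1)\leq K_0\}.\]
By Lemma \ref{L4} iii) and the conditional Borel--Cantelli lemma, $\liminf\varphi_{0,t}(x)=-\infty$ with probability at least $c$, uniformly in $x$. These events decrease with $x$, and their intersection is shift invariant. So it has probability one. The upper limit is treated by reflection.

ii) Define
\[\xi_n^+=\inf\{x:\varphi_{n,t}(x)\to+\infty\},\qquad\xi_n^-=\sup\{x:\varphi_{n,t}(x)\to-\infty\}.\]
Choose $\kappa>\kappa_c$ and $R_0>0$ with $b(x)\geq\kappa x^{-\gamma}$ for $x\geq R_0$. On $\{\inf U^x>R_0\}$ we have $\varphi_{0,t}(x)\geq U_t^x$ for all $t$. By Theorem \ref{T2}, $U^x_t\to\infty$, and the probability of this event tends to $1$ as $x\to\infty$. So $\xi_n^+<\infty$ almost surely. Likewise $\xi_n^->-\infty$.

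Fix $R$ with $P(\xi_0^->-R)>0$, and put $p_n=P(\xi_n^+<-R\mid\F_n)$. We claim that $p_0>0$ almost surely. Let $A\in\F_0$ have positive probability. The shift $d\chi$ changes neither $A$ nor $\xi_1^+$. For large $d$, it makes $\varphi_{0,1}(-R-1)>\xi_1^+$ on a part of $A$ of positive probability. Since the shifted law is equivalent to the original one, $P(A\cap\{\xi_0^+<-R\})>0$. This proves the claim.

The sequence $(\xi_n^-,p_n)$ is stationary and ergodic. So there is $\varepsilon>0$ such that, almost surely, $\xi_n^->-R$ and $p_n>\varepsilon$ for infinitely many $n$. If $X$ does not tend to $-\infty$, then $X_n\geq\xi_n^-$ for all $n$. It follows that $P(X_t\to+\infty\mid\F_n)>\varepsilon$ for infinitely many $n$. By L\'evy's zero-one law, $X_t\to+\infty$ almost surely on this event.
\end{proof}

\section{Asymptotic behavior of the least squares estimator}

From now on $H\in(\frac12,1)$, $\theta>0$ and $X_0=0$. We assume that $b$ is odd and Lipschitz, that it is positive and of class $C^1$ on some interval $[R,\infty)$, and that
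\[\frac{xb'(x)}{b(x)}\longrightarrow\alpha\in(-1,1)\qquad\text{as }x\to\infty.\]
Then $b$ and $F$ are regularly varying, with indices $\alpha$ and $1+\alpha$. We use the standard properties of such functions \cite{BGT}. Put
\[I_t=\int_0^tb(X_s)^2ds,\qquad Y_t=X_t-B_t=\theta\int_0^tb(X_s)ds,\]
and set $\widehat\theta_t=0$ if $I_t=0$. Let $g$ be the inverse of $\Phi(x)=\int_R^x\frac{dy}{\theta b(y)}$, so that $g'=\theta b(g)$. It is regularly varying with index $1/(1-\alpha)$, and Karamata's theorem gives
\begin{equation}\label{g}
g(t)\sim(1-\alpha)\theta\,t\,b(g(t)).
\end{equation}

\subsection{Consistency of the LSE}

The threshold for strong consistency is the function
\[b_0(x)=x^{-\gamma}(\log\log x)^{1/(2H)}.\]

\begin{theorem}\label{T4}
If $b(x)/b_0(x)\to\infty$ as $x\to\infty$, then $\widehat\theta_t\to\theta$ almost surely. If $b/b_0$ is bounded at infinity, then $P(\widehat\theta_t\to\theta)=0$.
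\end{theorem}

For example, suppose that $b(x)=\sgn(x)|x|^\alpha$ for large $|x|$. If $\alpha>-\gamma$, then $X$ is transient and the LSE is strongly consistent. If $\alpha<-\gamma$, both properties fail. If $\alpha=-\gamma$, then $X$ is transient exactly when $\theta>\kappa_c$, and the LSE is strongly consistent for no $\theta>0$.

The proof uses one lemma.

\begin{lemma}\label{L6}
If $b/b_0\to\infty$, then $|X_t|\sim g(t)$ and $Y_t\sim X_t$ almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L6}]
By Theorem \ref{T3}, $|X_t|\to\infty$. By symmetry we may work on $\{X_t\to+\infty\}$. Then $X\geq R$ and $Y$ increases after some time $t_0$. Put $a_t=t^H\sqrt{\log\log t}$, so that $\sup_{[0,t]}|B|=O(a_t)$.

Suppose that $Y_t/a_t$ is bounded above along a sequence $t\to\infty$. Then $X\leq Da_t$ on $[t_0,t]$ for some random $D$, and
\[Y_t\geq Y_{t_0}+\theta(t-t_0)\inf_{[R,Da_t]}b.\]
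Since $b_0$ eventually decreases to zero, $\inf_{[R,z]}b/b_0(z)\to\infty$ as $z\to\infty$. Also $t\,b_0(Da_t)/a_t\to D^{-\gamma}$. Thus $Y_t/a_t\to\infty$ along the sequence, which is a contradiction.

Hence $B_t=o(Y_t)$ and $X_t\sim Y_t$. It follows that $\frac d{dt}\Phi(Y_t)=b(X_t)/b(Y_t)\to1$, and so $Y_t\sim g(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
If $b/b_0\to\infty$, Lemma \ref{L6} gives
\[\theta I_t\sim\theta\int_0^tb(g(s))^2ds\sim F(g(t))\sim F(X_t).\]
This is the first assertion.

Suppose now that $b/b_0$ is bounded. By (\ref{g}),
\[g(t)^{1/H}\sim(1-\alpha)\theta\,t\,g(t)^\gamma b(g(t))=O\big(t(\log\log t)^{1/(2H)}\big),\]
so $g(t)=O(a_t)$. Consider a path on which $\widehat\theta_t\to\theta$ and the law of the iterated logarithm holds. If $I_\infty<\infty$, then $F(X)$, and hence $X$, is bounded. Since $|Y_t|\leq\theta\sqrt{tI_\infty}$, we get $B_t=O(\sqrt t)$, which is impossible.

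So $I_t\to\infty$ and $|X_t|\to\infty$, say $X_t\to+\infty$. For large $t$ put $y_t=F^{-1}(\theta I_t)$, using the branch of $F$ on $[R,\infty)$. Then $y_t\sim X_t$ and
\[\frac d{dt}\Phi(y_t)=\frac{b(X_t)^2}{b(y_t)^2}\longrightarrow1.\]
Hence $X_t\sim g(t)$ and $Y_t\sim\theta\int_0^tb(g(s))ds\sim g(t)$. Therefore $B_t=o(g(t))=o(a_t)$, which is again impossible.
\end{proof}

\subsection{Asymptotic distribution of the LSE}

The Cauchy law of \cite{BEO} comes from the random amplitude of the exponential growth. For a sublinear drift the amplitude is deterministic, by Lemma \ref{L6}, and the limit is Gaussian.

\begin{theorem}\label{T5}
Suppose that $b/b_0\to\infty$, and put $\eta=\alpha/(1-\alpha)$. Then, as $t\to\infty$,
\[t^{1-H}b(X_t)\big(\widehat\theta_t-\theta\big)\overset{\rm law}{\longrightarrow}\mathcal N\Big(0,\ \frac{H(2H-1)(2\eta+1)^2}{\eta+H}\,\beta(\eta+1,2H-1)\Big).\]
\end{theorem}

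\begin{proof}
The hypothesis forces $\alpha\geq-\gamma$, so $\eta\geq H-1$. Thus $\eta+H$ and $2\eta+1$ are positive. The function $\psi(t)=b(g(t))$ is regularly varying with index $\eta$. Since $F(Y_t)=\theta\int_0^tb(Y_s)b(X_s)ds$,
\[(\widehat\theta_t-\theta)I_t=F(X_t)-F(Y_t)-\theta\int_0^tb(X_s)\big(b(X_s)-b(Y_s)\big)ds.\]
Work first on $\{X_t\to+\infty\}$. By Lemma \ref{L6}, (\ref{g}) and the mean value theorem, the right side equals, almost surely,
\[(1+o(1))\psi(t)B_t-\int_1^t(\eta+\varepsilon_s)\psi(s)B_s\frac{ds}s+O(1),\qquad\varepsilon_s\to0.\]
Karamata's theorem gives $E\int_1^t\psi(s)|B_s|\frac{ds}s=O(t^H\psi(t))$, and $t^H\psi(t)\to\infty$. So the error terms, divided by $t^H\psi(t)$, tend to zero in probability. By Potter's bounds and dominated convergence,
\[\int_0^1\Big|\frac{\psi(tu)}{\psi(t)}1_{\{u>1/t\}}-u^\eta\Big|u^{H-1}du\longrightarrow0.\]
Finally, $I_t\sim t\psi(t)^2/(2\eta+1)$ and $b(X_t)\sim\psi(t)$. Altogether,
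\[t^{1-H}b(X_t)(\widehat\theta_t-\theta)=(2\eta+1)\,t^{-H}\Big(B_t-\eta\int_0^1u^{\eta-1}B_{tu}\,du\Big)+o_P(1).\]
Replacing $(X,B)$ by $(-X,-B)$ changes the sign of both sides, so the same relation holds on $\{X_t\to-\infty\}$. By self-similarity and integration by parts, the main term has the law of $(2\eta+1)\int_0^1u^\eta dB_u$. This Wiener integral has variance
\[H(2H-1)\int_0^1\int_0^1(uv)^\eta|u-v|^{2H-2}du\,dv=\frac{H(2H-1)}{\eta+H}\,\beta(\eta+1,2H-1),\]
and the theorem follows.
\end{proof}

\end{document}
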